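# Degrees of the generic factorization sets in fixed-rank approximation of matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m\times n$ matrix polynomials of degree at most $d$ and normal rank at most $r$ form a union of $rd+1$ irreducible sets. A recent low-rank approximation method solves one subproblem for each set. We ask how much each set weighs, and we compute all their degrees by a single $r\times r$ determinant. The degrees count non-intersecting lattice paths on a cylinder. For square polynomials they give the distribution of the subproblem that wins on a random complex polynomial lying close to rank $r$. We prove that this distribution is sub-Gaussian with variance at most $rd/(4(n-r))+3/4$. Hence $O\big(\sqrt{1+rd/(n-r)}\big)$ central subproblems carry almost all the weight.

## 1. Introduction

The constant matrices of rank at most $r$ form an irreducible variety, and one factorization format describes all of them. The situation is different for a matrix polynomial
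$$P(\lambda)=\sum_{i=0}^dP_i\lambda^i,\qquad P_i\in\mathbb C^{m\times n},$$
whose *normal rank* is its rank over $\mathbb C(\lambda)$. The polynomials of normal rank at most $r$ form a union of $rd+1$ irreducible sets $\mathcal C_{r,0},\dots,\mathcal C_{r,rd}$, each with its own factorization format [8, 9]. The method GEAR of Das, Dmytryshyn, Dopico and Gulliksson [3] approximates $P$ by running alternating least squares on every one of these sets and keeping the best result.

This raises a question: *how likely is each of the $rd+1$ subproblems to be the one that wins?* For square polynomials all the sets have the same dimension, so the theory of generic eigenstructures does not rank them. What distinguishes them is their volume, which for a complex cone is measured by its degree.

The purpose of this paper is to determine the degrees $\delta_a=\deg\mathcal C_{r,a}$ and their distribution. For all $m,n,d,r$ we prove that
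$$\sum_{a=0}^{rd}\delta_at^a=\det\left[\sum_{b=0}^d\big((-1)^{r-1}t\big)^b\binom{(b+1)n+(d+1-b)m-2r}{(b+1)n-r+j-i}\right]_{i,j=1}^r,$$
and that this polynomial has only real zeros. For singular $n\times n$ polynomials, $\delta_a$ is the number of words of length $nd+1$ in $n$ letters with $a$ descents.

For $m=n$ and every rank we then prove that
$$\frac{\sum_{|a-rd/2|\ge u}\delta_a}{\sum_a\delta_a}\le2e^{-u^2/(2\sigma^2)},\qquad\sigma^2=\frac{rd}{4(n-r)}+\frac34 .$$
For example, for square pencils of any size and any $r\le n/2$, seven of the $r+1$ sets carry more than 99% of the weight. We show that the order of $\sigma^2$ is optimal when $d$ is even or $r=n-1$.

Section 2 reviews earlier work. Section 3 proves the degree formula, and Section 4 interprets it by lattice paths. Section 5 proves the concentration bound and applies it to the approximation problem. Section 6 gives examples, and Section 7 lists what remains open.

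## 2. State of the art for the geometry of bounded-rank matrix polynomials

We order the known results by the degree of the polynomials.

**The case of matrices, $d=0$.** The degree of the variety of matrices of rank at most $r$ goes back to Giambelli. Herzog and Trung [11] expressed it as a binomial determinant counting non-intersecting paths in a rectangle. Our formula reduces to this count for $d=0$. Demmel [4] used degrees to compute the probability that a random problem is close to an ill-posed one.

**The case of matrix pencils, $d=1$.** Waterhouse [21] found the components for singular square pencils, and De Terán and Dopico [5] found them for every rank. Their factorized description is due to De Terán, Dopico and Landsberg [6]. Chan and Ilten [2] study the corresponding components of Fano schemes through bundles over products of Grassmannians. Such descriptions turn degrees into integrals of Schubert calculus.

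**The case of matrix polynomials, $d\ge1$.** The generic eigenstructures and their dimensions were obtained in [8], and the factorizations in [9]. The sets with $a=0$ and $a=rd$ are ordinary determinantal varieties. We know of no earlier closed formula covering all the components, and of no result on their relative weights, even for pencils.

**Sources of the techniques.** Quot schemes were used for degree computations in systems theory by Ravi, Rosenthal and Wang [19]. Our localization follows Strømme [20] and Marian and Oprea [16]; see [17] for related computations with the same tautological bundles. The cylindrical Lindström–Gessel–Viennot argument is known [10, 13]. So is the principle that totally nonnegative block Toeplitz matrices have symbols with real-rooted determinants [1, 13]. We include short proofs of the versions we need. Limit laws for winding numbers in related models are proved in [12, 14]. The bound in Section 5 is non-asymptotic and is obtained by a different argument.

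## 3. Degrees of the generic factorization sets

### 3.1. Preliminary information

Unless stated otherwise, $d\ge1$ and $0<r<\min(m,n)$, and we write $k=n-r$. Let $\mathcal V$ be the space of complex $m\times n$ matrix polynomials of degree at most $d$. It has dimension $N=(d+1)mn$ and carries the norm $\|P\|_F^2=\sum_i\|P_i\|_F^2$.

**Definition 1.** For $0\le a\le rd$, let $d_1,\dots,d_r$ be integers that have sum $a$ and differ by at most one. We denote by $\mathcal C_{r,a}$ the closure in $\mathcal V$ of
$$\{LR:\ L\in\mathbb C[\lambda]^{m\times r},\ R\in\mathbb C[\lambda]^{r\times n},\ \deg R_{i*}\le d_i,\ \deg L_{*i}\le d-d_i\}.$$

The infimum in the $a$th subproblem of [3] is $\operatorname{dist}(P,\mathcal C_{r,a})$.

**Theorem 1** ([9, Theorem 4.13]). *The polynomials in $\mathcal V$ of normal rank at most $r$ form the set $\mathcal C_{r,0}\cup\dots\cup\mathcal C_{r,rd}$.*

Each $\mathcal C_{r,a}$ is the closure of the image of a bilinear map, so it is an irreducible algebraic cone. Its *degree* $\delta_a$ is the number of points in which it meets a general affine subspace of complementary dimension. We put
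$$\Delta(r,a)=r\big((d+1)m+n-r\big)+(n-m)a .$$

For $1\le r\le\min(m,n)$, the endpoint included, define
$$M_r(q)=\left[\sum_{b=0}^dq^b\binom{(b+1)n+(d+1-b)m-2r}{(b+1)n-r+j-i}\right]_{i,j=1}^r,\qquad D_r(t)=\det M_r\big((-1)^{r-1}t\big),$$
and let $D_0=1$.

### 3.2. Formulation of the degree as an integral

Let $Q$ be the Quot scheme of subsheaves $E\subset\mathcal O^n$ on $\mathbb P^1$ of rank $r$ and degree $-a$. It is a smooth irreducible projective variety of dimension $rk+na$ [20]. Let
$$0\to\mathcal E\to\mathcal O^n\to\mathcal F\to0$$
be the universal sequence on $\mathbb P^1\times Q$, and let $\mathrm{pr}$ be the projection to $Q$. A quotient of $\mathcal O(d)^n$ has no $H^1$. Hence $\mathcal G=\mathrm{pr}_*\mathcal F(d)$ is a vector bundle of rank $k(d+1)+a$. We write $c(\mathcal G)$ for its total Chern class.

**Lemma 1.** *Let $m\le n$. The sets $\mathcal C_{r,0},\dots,\mathcal C_{r,rd}$ are distinct, $\dim\mathcal C_{r,a}=\Delta(r,a)$, and*
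$$\delta_a=\int_Qc(\mathcal G)^m .$$

*Proof.* Regard $P^T$ as a map $\mathcal O(-d)^m\to\mathcal O^n$. The natural bundle map $\mathcal V\otimes\mathcal O_Q\to\mathcal G^{\oplus m}$ defines a section of $\mathcal G^{\oplus m}\boxtimes\mathcal O(1)$ on $Q\times\mathbb P\mathcal V$. Its zero scheme is
$$Z=\{(E,[P]):\operatorname{im}P^T\subset E\}.$$

Write $E\cong\bigoplus_i\mathcal O(-d_i)$, where $d_i\ge0$ and $\sum d_i=a$. The embedding of $E$ is given by a matrix $R$ of full normal rank with $\deg R_{i*}\le d_i$. Then $(E,[P])\in Z$ if and only if $P=LR$ with $\deg L_{*i}\le d-d_i$. When $d_i>d$, this means $L_{*i}=0$.

Let $Q^\circ$ be the open set where $H^1(E(d))=0$, that is, where all $d_i\le d+1$. The bundle map is surjective over $Q^\circ$. So the part $Z^\circ$ of $Z$ over $Q^\circ$ is a projective bundle. It is smooth and irreducible, of dimension
$$rk+na+m\big(r(d+1)-a\big)-1=\Delta(r,a)-1 .$$
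The sheaves $E$ whose $d_i$ differ by at most one form a nonempty open subset of $Q^\circ$. Therefore the image of $Z^\circ$ in $\mathbb P\mathcal V$ has closure $\mathbb P\mathcal C_{r,a}$.

For such an $E$, the bundle $E(d)$ is globally generated and has rank $r<m$. On a curve, $m$ general sections then generate it. Hence $\operatorname{im}P^T=E$ at a general point of $Z^\circ$. Any member of $Q$ containing this image equals $E$, because it has the same rank and degree. Thus $Z^\circ\to\mathbb P\mathcal C_{r,a}$ is birational, which gives the dimension. A general point of $\mathcal C_{r,a}$ also determines $a=-\deg\operatorname{im}P^T$, so the sets are distinct.

Now let $(E,[P])\in Z\setminus Z^\circ$. The image of $P^T$ lies in the sum $E'$ of the summands with $d_i\le d$. This sheaf has rank $r'$ with $1\le r'<r$, and degree $-a'$ with $a'\le\min(a,r'd)$. The preceding paragraphs, applied to $(r',a')$, give $P\in\mathcal C_{r',a'}$. Since $m\le n$, we have $\Delta(r',a')<\Delta(r,a)$.

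Consequently, a general linear space $\Lambda\subset\mathbb P\mathcal V$ of dimension $N-\Delta(r,a)$ misses the image of $Z\setminus Z^\circ$. By birationality, our section vanishes on $Q\times\Lambda$ at exactly $\delta_a$ reduced points. Moreover,
$$\dim(Q\times\Lambda)=m\big(k(d+1)+a\big)=\operatorname{rank}\mathcal G^{\oplus m}.$$
Hence
$$\delta_a=\int_{Q\times\Lambda}c_{\rm top}\big(\mathcal G^{\oplus m}\boxtimes\mathcal O(1)\big)=\int_Qc(\mathcal G)^m.\qquad\square$$

### 3.3. Evaluation of the integral

For $m\le n$ and a polynomial $g$, define the formal series
$$\mathcal L[g]=\sum_{b\ge0}q^b\operatorname*{Res}_{z=0}\frac{g(z)}{z^{(b+1)n}(1-z)^{(d+1-b)m}},\qquad H_r(q)=\det\big[\mathcal L[z^{i+j}]\big]_{i,j=0}^{r-1},$$
with $H_0=1$. The functional $\mathcal L$ does not depend on $r$, a fact that will matter in Section 5.

**Lemma 2.** *Let $1\le r\le m\le n$ and $\beta_i=z^{i-1}(1-z)^{r-i}$. Then*
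$$M_r(q)=\big[\mathcal L[\beta_i\beta_{r+1-j}]\big]_{i,j=1}^r,\qquad\det M_r(q)=(-1)^{\binom r2}H_r(q).$$

*Proof.* For integers $x,y$ with $x+y\ge0$,
$$\operatorname*{Res}_{z=0}\,z^{-x-1}(1-z)^{-y-1}=\binom{x+y}{x},\tag{3.1}$$
and both sides vanish if $x<0$ or $y<0$. The $b$th term of $\mathcal L[\beta_i\beta_{r+1-j}]$ has
$$x=(b+1)n-r+j-i,\qquad y=(d+1-b)m-r+i-j.$$
Here $x+y\ge0$ because $m\le n$, and $y<0$ for $b>d$. This proves the first identity. The change of basis from $(z^{i-1})$ to $(\beta_i)$ is unitriangular, and reversing the columns contributes the sign $(-1)^{\binom r2}$. $\square$

**Theorem 2.** *For all $d\ge1$ and $0<r<\min(m,n)$,*
$$\sum_{a=0}^{rd}\delta_at^a=D_r(t).$$

*Proof.* Transposition exchanges $m$ with $n$ and $a$ with $rd-a$. Exchanging $m$ and $n$ replaces $M_r(q)$ by $q^dM_r(1/q)^T$, and hence $D_r(t)$ by $t^{rd}D_r(1/t)$. So we may assume $m\le n$. We evaluate the integral in Lemma 1 by Atiyah–Bott localization.

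Let $(\mathbb C^*)^n$ act on $\mathcal O^n$, the $j$th summand having equivariant first Chern class $-x_j$. The fixed components of $Q$ are the products $\prod_{i\in I}\mathbb P^{a_i}$, where $I\subset\{1,\dots,n\}$, $|I|=r$ and $\sum a_i=a$ [16, Section 3.2]. On such a component,
$$\mathcal E=\bigoplus_{i\in I}\mathcal O(-a_i)\boxtimes\mathcal S_i,\qquad c_1(\mathcal S_i)=-z_i,$$
where $z_i-x_i$ is the hyperplane class of $\mathbb P^{a_i}$.

In K-theory, the tangent bundle of $Q$ is $R\mathrm{pr}_*(\mathcal E^\vee\otimes\mathcal O^n)-R\mathrm{pr}_*(\mathcal E^\vee\otimes\mathcal E)$. Also $\mathcal G=\mathrm{pr}_*\mathcal O(d)^n-R\mathrm{pr}_*\mathcal E(d)$. The normal bundle $\mathcal N$ of the component and the bundle $\mathcal G$ therefore satisfy
$$\frac1{e(\mathcal N)}=\frac{\prod_{i\ne j\in I}(z_i-z_j)^{a_i-a_j+1}}{\prod_{i\in I}\prod_{j\ne i}(z_i-x_j)^{a_i+1}},\qquad c(\mathcal G)=\frac{\prod_{j=1}^n(1-x_j)^{d+1}}{\prod_{i\in I}(1-z_i)^{d+1-a_i}}.$$
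We have $\prod_{i\ne j}(z_i-z_j)^{a_i-a_j}=(-1)^{(r-1)a}$. Integration over $\mathbb P^{a_i}$ amounts to dividing by $(z_i-x_i)^{a_i+1}$ and taking the residue at $z_i=x_i$.

Put $\chi(z)=\prod_{j=1}^n(z-x_j)$ and
$$\mathcal L_j[g]=\sum_{b\ge0}q^b\operatorname*{Res}_{z=x_j}\frac{g(z)}{\chi(z)^{b+1}(1-z)^{(d+1-b)m}} .$$
The equivariant integral of $c(\mathcal G)^m$ is then $(-1)^{(r-1)a}\prod_j(1-x_j)^{m(d+1)}$ times the coefficient of $q^a$ in
$$\sum_{|I|=r}\Big(\bigotimes_{i\in I}\mathcal L_i\Big)\Big[\prod_{i\ne j\in I}(z_i-z_j)\Big].\tag{3.2}$$

Give the $x_j$ distinct values with $|x_j|<1/4$, and take $q$ small. Summing a geometric series on a small circle around $x_j$ gives
$$\mathcal L_j[g]=\frac1{2\pi\mathrm i}\oint\frac{g(z)(1-z)^{-(d+1)m}}{\chi(z)-q(1-z)^m}\,dz=\omega_j\,g(\zeta_j).$$
Here $\zeta_j$ is the single zero of the denominator inside the circle, given by Rouché's theorem, and $\omega_j$ does not depend on $g$. By the Cauchy–Binet formula, (3.2) equals
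$$(-1)^{\binom r2}\det\big[(\mathcal L_1+\dots+\mathcal L_n)[z^{i+j}]\big]_{i,j=0}^{r-1}.$$

The coefficient of $q^b$ in $(\mathcal L_1+\dots+\mathcal L_n)[g]$ is an integral over $|z|=1/2$. As $x\to0$, it tends to the corresponding coefficient of $\mathcal L[g]$. The equivariant integral is a polynomial in $x$ with constant term $\delta_a$. So $(-1)^{(r-1)a}\delta_a$ is the coefficient of $q^a$ in $(-1)^{\binom r2}H_r(q)$, and Lemma 2 completes the proof. $\square$

## 4. Degrees and lattice paths on a cylinder

### 4.1. The path model

Let $1\le r\le\min(m,n)$. We consider paths in $\mathbb Z^2$ with horizontal steps $(1,0)$ and vertical steps $(0,1)$. Define
$$A_{i+sr}=(i+sn,\,-i-sm)\quad(1\le i\le r,\ s\in\mathbb Z),\qquad B_i=A_i+\big(n-r,\,(d+1)m-r\big).$$
For every $b\in\mathbb Z$, the number of paths from $A_i$ to $B_{j+br}$ is the coefficient of $q^b$ in $M_r(q)_{ij}$.

In both sequences of points, the first coordinate increases strictly and the second decreases strictly. This gives the *crossing property*: if $i<i'$ and $j>j'$, then every path from $A_i$ to $B_j$ meets every path from $A_{i'}$ to $B_{j'}$.

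**Definition 2.** A *family of winding number $a$* is a sequence $(\gamma_i)_{i\in\mathbb Z}$ of vertex-disjoint paths such that $\gamma_i$ runs from $A_i$ to $B_{i+a}$ and $\gamma_{i+r}=\gamma_i+(n,-m)$.

**Lemma 3.** *For $1\le r\le\min(m,n)$, the coefficient of $t^a$ in $D_r(t)$ is the number of families of winding number $a$. In such a family, $\gamma_1,\dots,\gamma_r$ have $rk+an$ horizontal steps in total.*

*Proof.* The directed graph $\mathbb Z^2/\mathbb Z(n,-m)$ is acyclic, since $mx+ny$ increases along its edges. Give each horizontal edge the weight $\xi$. The matrix of path weights from the $r$ sources to the $r$ sinks has determinant $\xi^{rk}\det M_r(\xi^n)$.

By the Lindström–Gessel–Viennot lemma, this determinant is the signed weight of the systems of $r$ disjoint paths. Such a system lifts to a periodic system of disjoint paths in the plane. By the crossing property, the lift matches sources to sinks by an increasing bijection of $\mathbb Z$, that is, by a shift $i\mapsto i+a$. The induced permutation is the $a$th power of an $r$-cycle, so its sign is $(-1)^{(r-1)a}$. Subtracting the first coordinates of the endpoints gives the weight $\xi^{rk+an}$. $\square$

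### 4.2. Location of the zeros

We use two standard facts about totally nonnegative matrices [18]. First, multiplication by such a matrix does not increase the number of sign changes of a real vector, zeros being ignored. Second, if $W$ is totally nonnegative and invertible, then so is $SW^{-1}S$, where $S=\operatorname{diag}((-1)^i)$.

**Theorem 3.** *All zeros of $\sum_a\delta_at^a$ are real and negative.*

*Proof.* For $h>d$, let $W$ be the $hr\times hr$ matrix whose $(i,j)$ entry counts the paths from $A_i$ to $B_j$. It is totally nonnegative by the crossing property and the Lindström–Gessel–Viennot lemma. It is block upper triangular and block Toeplitz with symbol $M_r(q)$. It is invertible because $\det M_r(0)=\delta_0>0$.

Suppose that $M_r(q)u=0$ with some entry of $u$ equal to $1$. Then $q\neq0$. Put $v_{j+sr}=\operatorname{Re}(q^su_j)$ for $0\le s<h$. Only the last $dr$ entries of $Wv$ can be nonzero. Hence
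$$Sv=(SW^{-1}S)(SWv)$$
has fewer than $dr$ sign changes, for every $h$.

It follows that the sequence $\operatorname{Re}\big(((-1)^rq)^s\big)$, $s\ge0$, changes sign only finitely often. This forces $(-1)^rq>0$, that is, $t=(-1)^{r-1}q<0$. $\square$

### 4.3. Square polynomials and the singular case

Let $m=n$. Every path then has $T=dn+2k$ steps. Reading $x+y$ as time and $x\bmod n$ as position, a family describes $r$ particles on a ring of $n$ sites.

Let $X$ be the winding number of a family. Let $J_\tau$ be the number of paths among $\gamma_1,\dots,\gamma_r$ whose $\tau$th step is horizontal. Lemma 3 gives
$$J_1+\dots+J_T=rk+nX.\tag{4.1}$$
Repeating its proof with an extra weight $u_\tau$ on the horizontal edges of step $\tau$ gives
$$\sum_{\text{families}}t^X\prod_\tau u_\tau^{J_\tau}=\det\Big[\sum_bq^b\,e_{k+bn+j-i}(u_1,\dots,u_T)\Big]_{i,j=1}^r,\qquad q=(-1)^{r-1}t,\tag{4.2}$$
where the $e_x$ are the elementary symmetric polynomials.

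**Theorem 4.** *Let $m=n$ and $r=n-1$. Then $\delta_a$ is the number of words in $\{1,\dots,n\}^{nd+1}$ with exactly $a$ strict descents. It is also the coefficient of $x^{n(a+1)-1}$ in $(1+x+\dots+x^{n-1})^{nd+2}$. The distribution $\delta_a/n^{nd+1}$ has variance*
$$\frac{(nd+2)(n^2-1)}{12n^2}.$$

*Proof.* Here $T=nd+2$. At time $\tau$ the ring has one empty site $h_\tau\in\{1,\dots,n\}$, with $h_0=n$ and $h_T=1$. In step $\tau$, the particles that move are the $J_\tau$ particles immediately behind the empty site, and every $J_\tau\in\{0,\dots,n-1\}$ is allowed.

Thus families correspond to arbitrary words $h_1\cdots h_{T-1}$, and
$$J_\tau=h_{\tau-1}-h_\tau+n\,\mathbf 1\{h_\tau>h_{\tau-1}\}.$$
By (4.1), $X$ is the number of strict ascents of the word. Reversing the word turns these into descents.

Families also correspond to the sequences $J\in\{0,\dots,n-1\}^T$ with $\sum J_\tau\equiv-1\pmod n$, which gives the second description. For a uniform family, the $J_\tau$ are uniform and pairwise independent. So (4.1) gives $n^2\operatorname{Var}X=T(n^2-1)/12$. $\square$

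These numbers are known from the study of carries in base-$n$ addition [7].

## 5. Concentration analysis

Throughout this section $m=n$. For $t>0$, we choose a family at random with probability proportional to $t^X$. Then $\Pr(X=a)=\delta_at^a/D_r(t)$.

By Theorem 3, $X$ is distributed as a sum of $rd$ independent Bernoulli variables. This alone gives $\operatorname{Var}X\le rd/4$, and our aim is to gain a factor $n-r$. The right-hand side of (4.2) is symmetric in the $u_\tau$, so $J_1,\dots,J_T$ are exchangeable given $X$. In view of (4.1), it is enough to understand two steps.

### 5.1. Two steps of a random family

Put $w(a)=\frac12\mathbb E[(J_1-J_2)^2\mid X=a]$. This number does not depend on $t$.

**Lemma 4.** *For all $a$, we have $w(a)\le rn/(4k)$.*

*Proof.* Let $\ell=k+1$, and condition on the family from time $\ell$ onward. This determines $X$. Up to time $k$, the paths $\gamma_1,\dots,\gamma_r$ have first coordinates in $[1,n]$, so they cannot meet each other's translates. Their first $\ell$ steps are therefore uniform among the systems of disjoint planar paths with the given endpoints.

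By the dual Jacobi–Trudi identity, the generating function of $(J_1,\dots,J_\ell)$ over these systems is a Schur polynomial $s_\nu(u_1,\dots,u_\ell)$, with $r\ge\nu_1\ge\dots\ge\nu_\ell\ge0$. Put $\rho_i=(\ell+1)/2-i$. The principal specialization formula [15, Section I.3] reads
$$s_\nu(e^{s\rho_1},\dots,e^{s\rho_\ell})=\prod_{i<j}\frac{\sinh\big(s(\nu_i-\nu_j+j-i)/2\big)}{\sinh\big(s(j-i)/2\big)} .$$
Its second logarithmic derivative at $s=0$ gives, under our conditioning,
$$\mathbb E\Big(\sum_i\rho_iJ_i\Big)^2=\frac1{12}\sum_{i<j}\big[(\nu_i-\nu_j)^2+2(\nu_i-\nu_j)(j-i)\big].$$

Since $s_\nu$ is symmetric and $\sum\rho_i=0$, the left-hand side equals $\frac{\ell(\ell^2-1)}{12}\cdot\frac12\mathbb E(J_1-J_2)^2$. On the right-hand side,
$$\sum_{i<j}(\nu_i-\nu_j)^2\le\frac{\ell^2r^2}4,\qquad\sum_{i<j}(\nu_i-\nu_j)(j-i)=\ell\sum_i\nu_i\rho_i\le\frac{\ell^3r}8 .$$
Hence
$$\tfrac12\mathbb E(J_1-J_2)^2\le\frac{\ell r(r+\ell)}{4(\ell^2-1)}=\frac{r(k+1)(n+1)}{4k(k+2)}\le\frac{rn}{4k},$$
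where the last step uses $k+1\le n$. Averaging over the conditioning proves the lemma. $\square$

The covariance of $J_1$ and $J_2$ has no fixed sign. It acquires one when we take two families and fix a parity. Let $X',J'_\tau$ belong to an independent copy of the family, and put
$$Y=X-X',\qquad K_\tau=J_\tau-J'_\tau .$$

**Lemma 5.** *We have*
$$\frac12\sum_{\text{pairs of families}}t^{X+X'}K_1K_2=-D_{r+1}(-t)\,D_{r-1}(-t).\tag{5.1}$$
*Consequently, $\mathbb E[K_1K_2;\,Y\text{ even}]\le0\le\mathbb E[K_1K_2;\,Y\text{ odd}]$.*

*Proof.* Let $F(s_1,s_2)$ be the value of (4.2) at $u=(1+s_1,1+s_2,1,\dots,1)$. The left-hand side of (5.1) is the value of $F\,\partial_1\partial_2F-\partial_1F\,\partial_2F$ at $s_1=s_2=0$.

Note that
$$(1+s_1z)(1+s_2z)=(1-z)^2+(u_1+u_2)z(1-z)+u_1u_2z^2 .$$
By (3.1), the $(i,j)$ entry in (4.2) is therefore $\mathcal L[\beta_i\beta_{r+1-j}(1+s_1z)(1+s_2z)]$. As in Lemma 2,
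$$F=(-1)^{\binom r2}\det\big[\mathcal L[(z^i+s_1z^{i+1})(z^j+s_2z^{j+1})]\big]_{i,j=0}^{r-1}.$$

Let $H^{i,j}$ be the minor of $[\mathcal L[z^{\alpha+\beta}]]_{\alpha,\beta=0}^r$ obtained by deleting row $i$ and column $j$. The Cauchy–Binet formula gives
$$F=(-1)^{\binom r2}\sum_{i,j=0}^rs_1^is_2^j\,H^{r-i,r-j}.$$
By the Desnanot–Jacobi identity, the left-hand side of (5.1) is thus
$$H^{r,r}H^{r-1,r-1}-H^{r-1,r}H^{r,r-1}=H_{r+1}(q)H_{r-1}(q).$$
Lemma 2 gives $H_{r\pm1}(q)=(-1)^{\binom{r\pm1}2}D_{r\pm1}(-t)$. Since $\binom{r+1}2+\binom{r-1}2=r^2-r+1$ is odd, (5.1) follows.

The polynomials $D_{r\pm1}$ have nonnegative coefficients by Lemma 3. So the even part of (5.1) is nonpositive for $t>0$, and the odd part is nonnegative. Finally, $Y$ has the parity of $X+X'$. $\square$

### 5.2. Concentration of the degrees

**Theorem 5.** *Let $m=n$, let $\Pr(X=a)=\delta_a/\sum_b\delta_b$, and put*
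$$\sigma^2=\frac{rd}{4(n-r)}+\frac34 .$$

(a) *We have $\mathbb EX=rd/2$ and $\operatorname{Var}X\le\sigma^2$. For all $u\ge0$,*
$$\Pr\big(|X-rd/2|\ge u\big)\le2e^{-u^2/(2\sigma^2)} .$$

(b) *If $d$ is even or $r=n-1$, then*
$$\operatorname{Var}X\ge\frac{rd}{4\pi^2(n-r)}-\frac12 .$$

*Proof.* We first take an arbitrary $t>0$. By (4.1), $nY=\sum_\tau K_\tau$. Given $X$ and $X'$, the $K_\tau$ are exchangeable, and $\frac12(K_1-K_2)^2$ has mean $w(X)+w(X')$. Therefore
$$n^2Y^2=T\big(w(X)+w(X')\big)+T^2\,\mathbb E[K_1K_2\mid X,X'].\tag{5.2}$$

Let $\alpha_i\in(0,1)$ be the parameters of the Bernoulli summands of $X$. Put $v_i=4\alpha_i(1-\alpha_i)\in(0,1]$ and
$$V=\sum_iv_i=4\operatorname{Var}X,\qquad p_0=\prod_i(1-v_i),\qquad p_1=\sum_iv_i\prod_{j\ne i}(1-v_j).$$
These numbers satisfy $p_0+p_1\le1$, $p_0\le e^{-V}$ and $p_1\le Ve^{1-V}$.

The variable $Y$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$, the $i$th being nonzero with probability $v_i/2$. Hence $\mathbb E(-1)^Y=p_0$ and $\mathbb E[Y^2(-1)^Y]=-p_1/2$. Since $\mathbb EY^2=V/2$, we get
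$$\Pr(Y\text{ even})=\frac{1+p_0}2,\qquad\mathbb E[Y^2;Y\text{ even}]=\frac{V-p_1}4,\qquad\mathbb E[Y^2;Y\text{ odd}]=\frac{V+p_1}4 .\tag{5.3}$$

(a) Take the expectation of (5.2) on the event that $Y$ is even. Lemmas 4 and 5 and (5.3) give
$$V\le\kappa(1+p_0)+p_1,\qquad\kappa=\frac{Tr}{kn}=\frac{rd}k+\frac{2r}n .$$
We claim that $V\le\kappa+1$. Otherwise,
$$1<V-\kappa\le\kappa p_0+p_1\le(V-1)p_0+p_1 .$$
If $V\le2$, the last expression is at most $p_0+p_1\le1$. If $V>2$, it is at most
$$(V-1)e^{-V}+Ve^{1-V}\le e^{-2}+2e^{-1}<1 .$$
Both cases are contradictory. Thus $\operatorname{Var}X\le(\kappa+1)/4\le\sigma^2$ for every $t>0$.

The variance at $t=e^s$ is the second derivative of $\log D_r(e^s)$. At $t=1$ the mean is $rd/2$, because transposition gives $\delta_a=\delta_{rd-a}$. Integrating twice shows that, at $t=1$,
$$\mathbb Ee^{s(X-rd/2)}\le e^{\sigma^2s^2/2}\qquad(s\in\mathbb R).$$
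Markov's inequality with $s=\pm u/\sigma^2$ gives the tail bound.

(b) For $r=n-1$, Theorem 4 gives $\operatorname{Var}X\ge rd/12$, which suffices. Now let $d$ be even, take $t=1$, and put $\bar w=\mathbb Ew(X)$.

Let $\mu$ be the smaller of $\Pr(X\text{ even})$ and $\Pr(X\text{ odd})$. By independence,
$$\mathbb E[w(X)+w(X');\,Y\text{ odd}]\ge2\mu\bar w\ge\bar w\Pr(Y\text{ odd}).$$
Take the expectation of (5.2) on the event that $Y$ is odd. Lemma 5 and (5.3) give
$$\frac{T\bar w}{n^2}\le\frac{V+p_1}{2(1-p_0)}\le1+\frac V2=1+2\operatorname{Var}X,\tag{5.4}$$
where we used $p_1\le1-p_0$ and $p_0\le1/(1+V)$.

It remains to bound $\bar w$ from below. The $(i,j)$ entry in (4.2) equals $\frac1n\sum_{\xi^n=q}\xi^{i-j-k}\prod_\tau(1+u_\tau\xi)$, with $q=(-1)^{r-1}$. By the Cauchy–Binet formula, (4.2) equals
$$n^{-r}\sum_I\ \prod_{\{\xi,\xi'\}\subset I}|\xi-\xi'|^2\ \prod_{\xi\in I}\Big(\xi^{-k}\prod_\tau(1+u_\tau\xi)\Big),$$
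where $I$ runs over the $r$-element sets of roots of $\xi^n=q$.

Take $u=(e^s,e^{-s},1,\dots,1)$. Since $(1+\xi)^2=\xi|1+\xi|^2$ and $T=dn+2k$ is even, the factor in parentheses is
$$q^{d/2}\,|1+\xi|^{T-2}\big(|1+\xi|^2+2\cosh s-2\big).$$
Moreover, $q^r=1$. So $\mathbb Ee^{s(J_1-J_2)}$ is a convex combination, with weights independent of $s$, of the functions
$$\prod_{\xi\in I}\Big(1+\frac{2\cosh s-2}{|1+\xi|^2}\Big),\qquad-1\notin I .$$
Differentiating twice at $s=0$ gives $\bar w\ge\min_I\sum_{\xi\in I}|1+\xi|^{-2}$.

The minimum is attained at the roots with arguments $\pi(2j-r-1)/n$, $1\le j\le r$. For $|\theta|<\pi$, the partial fraction expansion of $\sec^2$ gives $|1+e^{\mathrm i\theta}|^{-2}\ge(\pi-\theta)^{-2}+(\pi+\theta)^{-2}$. Therefore
$$\bar w\ge\frac{2n^2}{\pi^2}\sum_{i=0}^{r-1}\frac1{(k+1+2i)^2}\ge\frac{2n^2}{\pi^2}\cdot\frac r{(k+1)(k+1+2r)}\ge\frac{nr}{2\pi^2k}.$$
Since $T\ge dn$, inequality (5.4) proves (b). $\square$

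**Remark 1.** For $|\theta|\le\pi$ we have $|\mathbb Ee^{\mathrm i\theta X}|^2=\prod_i(1-v_i\sin^2(\theta/2))\le e^{-V\theta^2/\pi^2}$. Fourier inversion gives $\Pr(X=a)\le(\operatorname{Var}X)^{-1/2}$ for every $a$. In the cases covered by (b), any set of indices carrying half of the total degree therefore has at least a constant multiple of $\sqrt{1+rd/(n-r)}$ elements.

### 5.3. Relation with the approximation problem

We use the following tube formula [4]. Let $\mathcal Y\subset\mathbb C^N$ be an algebraic cone of pure codimension $c$, and let $P$ be uniform in the unit ball. Then
$$\Pr\big(\operatorname{dist}(P,\mathcal Y)\le\varepsilon\big)=\binom Nc\deg(\mathcal Y)\,\varepsilon^{2c}+o(\varepsilon^{2c}),\qquad\varepsilon\to0.\tag{5.5}$$

**Theorem 6.** *Let $m=n$. Let $P$ be uniform in the unit ball of $\mathcal V$, conditioned to lie within distance $\varepsilon$ of a polynomial of normal rank at most $r$.*

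(a) *As $\varepsilon\to0$, the probability that $\mathcal C_{r,a}$ is strictly closer to $P$ than all the other sets tends to $\delta_a/D_r(1)$.*

(b) *For $0<\eta<1$, the limiting probability that every best approximation of $P$ of normal rank at most $r$ lies in a set $\mathcal C_{r,a}$ with*
$$|a-rd/2|<\sigma\sqrt{2\log(2/\eta)}$$
*is at least $1-\eta$.*

*Proof.* By Lemma 1, the sets $\mathcal C_{r,a}$ are distinct and have the same codimension $c=k(dn+k)$. Their union therefore has degree $\sum_a\delta_a$.

Let $\Omega_a$ be the event $\operatorname{dist}(P,\mathcal C_{r,a})\le\varepsilon$, before conditioning. By Theorem 1, we condition on $\bigcup_a\Omega_a$. Applying (5.5) to each set and to the union gives
$$\sum_a\Pr(\Omega_a)-\Pr\Big(\bigcup_a\Omega_a\Big)=o(\varepsilon^{2c}).$$
The left-hand side bounds the probability that two of the events occur. Hence, with conditional probability tending to one, exactly one event occurs, and it identifies the nearest set. Part (a) now follows from (5.5), and part (b) from Theorem 5(a). $\square$

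**Remark 2.** If $m\ne n$, then $\Delta(r,a)$ is strictly monotone in $a$. By (5.5), the winner in the same limit is $a=rd$ for $m<n$ and $a=0$ for $m>n$. Theorem 2 gives the leading constant in the probability of lying near each of the other sets.

## 6. Numerical examples

The table lists exact values obtained from Theorem 2, with the variance in the square cases.

| $m\times n$ | $d$ | $r$ | $\delta_0,\dots,\delta_{rd}$ | $\operatorname{Var}X$ |
|---|---|---|---|---|
| $3\times3$ | 1 | 2 | 15, 51, 15 | 0.370 |
| $3\times4$ | 1 | 2 | 105, 216, 28 | |
| $4\times4$ | 1 | 2 | 336, 1632, 336 | 0.292 |
| $4\times4$ | 1 | 3 | 56, 456, 456, 56 | 0.469 |
| $3\times3$ | 2 | 2 | 36, 504, 1107, 504, 36 | 0.593 |
| $4\times4$ | 2 | 2 | 1716, 61776, 186680, 61776, 1716 | 0.438 |

**Example 1.** For pencils, $\mathcal C_{2,1}$ consists of the sums $u_1v_1(\lambda)^T+u_2(\lambda)v_2^T$. It is the birational image of a vector bundle over $\mathbb P^{m-1}\times\mathbb P^{n-1}$. Its degree is the top Segre number of this bundle, which is the coefficient of $x^{m-1}y^{n-1}$ in
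$$(1-x-y)^2(1-x)^{-2n}(1-y)^{-2m}.$$
This gives 216 for size $3\times4$ and 1632 for size $4\times4$, an independent check of the table.

**Example 2.** For pencils with $r\le n/2$ we have $\sigma^2\le1$. With $\eta=0.01$, the window in Theorem 6 lies inside $|a-r/2|<3.26$. It contains at most seven indices, whatever the values of $n$ and $r$.

**Example 3.** The parameters $n=170$, $d=2$, $r=45$ occur in the experiments of [3] and lead to 91 subproblems. Here $\sigma^2=0.93$. By Theorem 5, the seven sets with $42\le a\le48$ carry more than 99.9% of the total degree.

## 7. Conclusions and future work

We have computed the degree of every component of the variety of matrix polynomials of bounded degree and normal rank. In the square case the components have equal dimensions and very unequal volumes. This suggests solving the subproblems in order of increasing $|a-rd/2|$. For random complex data close to rank $r$, a window of $O\big(\sqrt{(1+rd/(n-r))\log(2/\eta)}\big)$ subproblems contains the optimum with limiting probability at least $1-\eta$.

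These conclusions have limits. Theorem 6 takes $\varepsilon\to0$ at a fixed size. It does not cover unconditioned random polynomials, and a particular polynomial can be nearest to any of the sets. It concerns the exact minima of the subproblems, which alternating least squares need not reach. For real polynomials the weights are volumes of real varieties, which the degrees do not determine. Finally, we expect a lower bound of the same order as in Theorem 5(b) for odd $d$ and $r<n-1$, but we have not proved it.
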